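# The Exact Region of Attraction of a Generic Formation of Four or More Robots in the Plane Is Not Semialgebraic under the Undirected Gradient Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three robots under the standard gradient law reach a triangular target exactly when their initial signed area is nonzero. This paper shows how far such a description extends on undirected graphs with the usual quartic potential. Consider $n\ge k+2$ robots in $\mathbb R^k$, $k\ge2$, with any 2-connected graph, any positive gains, and a generic target. We prove that the link dynamics have no invariant algebraic hypersurface. If the target is also infinitesimally rigid, then its region of attraction is not semialgebraic, and no nonzero polynomial vanishes on all initial conditions that fail. Genericity cannot be dropped: for four robots in the plane with complete graph, unit gains, and a nondegenerate parallelogram as target, the region of attraction is exactly the set of formations of nonzero signed area.

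## I. Introduction

In distance-based formation control each robot descends a potential that penalizes the errors in the distances to its neighbours. An infinitesimally rigid target is then locally stable [2], and one would like to know from which initial conditions it is reached. For three robots the answer is complete: they succeed unless they start collinear [1], [3], [4]. Dörfler and Francis [1] derive this for the cyclic triangle by writing the collinear set as an invariant algebraic hypersurface and showing, by algebraic computation, that it repels. Their aim is a tool for finding exact regions of attraction, and they propose larger undirected minimally rigid formations as a further application.

Later work has concentrated on almost global convergence. For four robots with complete graph, all undesired equilibria are unstable if the target is a rectangle [5], and algebraic certificates for this property are studied in [6]. Almost global convergence holds for triangulated Laman graphs with suitable potentials [7]. For complete graphs there can be spurious local minima [9], which disappear when extra coordinates are added [8], [10]. In results of this kind the initial conditions that fail are described implicitly, as a union of stable manifolds [7, Remark 2]. This leaves open whether they admit a finite algebraic description, as they do for the triangle.

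The present paper answers this question for undirected graphs, the quartic potential, and generic targets. With at least $k+2$ robots in $\mathbb R^k$, $k\ge 2$, no 2-connected graph and no choice of positive gains admits an invariant algebraic hypersurface (Theorem III.1). Consequently, if the target is also infinitesimally rigid, no finite Boolean combination of polynomial inequalities describes its region of attraction (Theorem IV.1). In the plane this covers every generically rigid graph with more than three nodes. In the other direction, the result for the triangle does extend to all nondegenerate parallelograms on the complete graph with unit gains (Theorem IV.2). This sharpens the rectangle result of [5] to an exact region of attraction for a larger class of targets.

The closest results of the negative kind come from the theory of polynomial differential equations. Jouanolou [11] showed that a generic foliation of the projective plane of degree at least two has no invariant algebraic curve, and Odani [12] showed that the van der Pol limit cycle is not algebraic. Results on generic vector fields do not apply here, since formation dynamics form a small and highly symmetric family. We borrow two standard ideas: evaluating cofactors at equilibria [13], and studying variational equations along a straight-line solution, as in the theory of Ziglin and of Morales-Ruiz and Ramis [14].

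Section II sets up the problem and prepares two lemmas. Section III proves the non-existence theorem, Section IV treats regions of attraction, and Section V concludes.

## II. The Formation Control Problem for $n$ Robots

### A. The Setup and the Control Law

Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,n\}$ with a gain $w_e>0$ on each edge. Robot $i$ has position $z_i\in\mathbb R^k$, where $k\ge2$ throughout. For an edge $e=\{i,j\}$ with $i<j$ we write $z_e=z_j-z_i$, and likewise $x_e=x_j-x_i$ for $x\in\mathbb R^n$. Given a *target* $p\in\mathbb R^{kn}$, the robots follow
$$
\dot z=-\nabla V(z),\qquad V(z)=\frac14\sum_e w_e\left(\|z_e\|^2-\|p_e\|^2\right)^2 .
$$
The target is *generic* if its $kn$ coordinates are algebraically independent over the field $\mathbb Q(w)$ generated by the gains. For fixed gains, almost every target is generic. We write $\mathbb K=\mathbb Q(w,p)$.

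The centroid does not move, and we place it at the origin. Let $\mathcal H=\{x\in\mathbb R^n:\sum_i x_i=0\}$ and $N=n-1$. A formation is then a tuple $z=(x^1,\dots,x^k)\in\mathcal H^k$, where $x^a$ lists the $a$-th coordinates of the robots. The map $z\mapsto(z_e)_e$ identifies $\mathcal H^k$ linearly with the link space of [1]. Coordinates on $\mathcal H$ refer to a rational basis.

For $x,y\in\mathbb R^n$ define the symmetric operator $L[x,y]$ on $\mathcal H$ by
$$
v^TL[x,y]\,v'=\sum_e w_e\,x_e\,y_e\,v_e\,v'_e .
$$
Put $L[x]=L[x,x]$ and $L[z]=\sum_aL[x^a]$. Thus $L[z]$ is the graph Laplacian with weights $w_e\|z_e\|^2$. The *link dynamics* are
$$
\dot x^a=\big(L[p]-L[z]\big)\,x^a,\qquad a=1,\dots,k. \tag{1}
$$
We denote this cubic vector field, acting on functions as a derivation, by $X_p$. The origin is the collocated formation. It is an equilibrium, and its Jacobian consists of $k$ copies of $L[p]$.

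### B. Invariant Algebraic Hypersurfaces

A *Darboux polynomial* is a nonconstant complex polynomial $F$ on $\mathcal H^k$ such that
$$
X_pF=KF \tag{2}
$$
for some polynomial $K$, called the *cofactor*. Equivalently, the complex zero set of $F$ is invariant. The cofactor has degree at most two. For $n=k+1$, Liouville's formula shows that the signed volume $\det(x^1,\dots,x^k)$ is a Darboux polynomial with cofactor $\operatorname{tr}(L[p]-L[z])$. For $k=2$ its zero set is the line set of [1].

We use the following standard observation [13].

**Lemma II.1.** *Let $F\neq0$ be a polynomial satisfying (2) that vanishes to order exactly $r\ge0$ at an equilibrium $z_0$. Then $K(z_0)$ is a sum of $r$ eigenvalues of the Jacobian at $z_0$, with repetitions allowed. In particular, if $L[p]\succ0$, then $K(0)=0$ if and only if $F(0)\ne0$.*

*Proof.* By (2), the lowest homogeneous part of $F$ at $z_0$ is an eigenfunction of the linearized vector field with eigenvalue $K(z_0)$. The Jacobian is symmetric, and the claim follows by expanding this part in monomials of eigencoordinates. ∎

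### C. Two Preliminary Results

The first result says that the eigendirections at the collocated formation cannot be distinguished algebraically.

**Lemma II.2.** *Let $n\ge3$ and let $p$ be generic. The characteristic polynomial $\chi$ of $L[p]$ is separable and has Galois group $S_N$ over $\mathbb K$. Its roots $\lambda_1,\dots,\lambda_N$ are positive and linearly independent over $\mathbb Q$.*

*Proof.* We use the specialization principle [15, Ch. VII, §2]. Suppose that a monic polynomial has coefficients in a polynomial ring over a field, and that a homomorphism of this ring into a field maps it to a separable polynomial. Then the Galois group of the image embeds, as a permutation group, in that of the original.

First consider the Laplacian of a tree with $N\ge2$ indeterminate edge weights $c_e$. We claim that its characteristic polynomial on $\mathcal H$ is separable with group $S_N$ over $\mathbb C(c)$. For $N=2$ the polynomial is $\mu^2-2(c_1+c_2)\mu+3c_1c_2$, whose discriminant is not a square.

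For $N\ge3$, setting the weight of a leaf edge to zero gives $\mu$ times the polynomial of a smaller tree. By induction, the group contains the full stabilizer $S_{N-1}$ of a root. If the group is not $S_N$, it equals this stabilizer, and some root lies in $\mathbb C(c)$. The polynomial is monic and homogeneous, so this root is a linear form in $c$. It vanishes whenever the weight of a leaf edge does, because the polynomial of the smaller tree is irreducible of degree at least two. There are at least two leaf edges, so the root is zero. This contradicts positive definiteness for positive weights.

Now number the nodes of $\mathcal G$ so that the smallest neighbour $\pi(j)$ of each $j\ge2$ satisfies $\pi(j)<j$. Let $t,c_2,\dots,c_n$ be indeterminates, and put $c_1=\pi(1)=0$. Since $p$ is generic, we may substitute
$$
p_j\mapsto\Big(\frac{\alpha_j+\beta_j}{2},\ \frac{\alpha_j-\beta_j}{2\sqrt{-1}},\ 0,\dots,0\Big),\qquad \alpha_j=c_jt^{-\pi(j)},\quad\beta_j=-t^{j}.
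$$
For an edge $e=\{i,j\}$ with $i<j$, the polynomial $p_e^Tp_e$ becomes
$$
\big(c_jt^{-\pi(j)}-c_it^{-\pi(i)}\big)\big(t^i-t^j\big)\in\mathbb C[c,t].
$$
At $t=0$ this equals $c_j$ if $i=\pi(j)$, and zero otherwise. Two successive specializations therefore turn $L[p]$ into the Laplacian of a spanning tree with indeterminate weights. Hence $\chi$ is separable with group $S_N$.

Positivity is clear. If $\sum_i r_i\lambda_i=0$ with rational $r_i$, applying a transposition gives $(r_i-r_j)(\lambda_i-\lambda_j)=0$. So the $r_i$ are all equal, and hence zero. ∎

The second result singles out a collinear formation along which (1) can be studied explicitly. Fix a maximizer $u$ of $q(x)=\sum_ew_ex_e^4$ on the unit sphere of $\mathcal H$, and put
$$
\lambda=q(u),\qquad L_0=L[u],\qquad \mathcal W=\{\xi\in\mathcal H:u^T\xi=0\}.
$$
The Lagrange condition reads $L_0u=\lambda u$. A *cluster* is a connected component of the spanning subgraph formed by the edges with $u_e\ne0$. The kernel of $L_0$ consists of the vectors in $\mathcal H$ that are constant on each cluster. Its range $\mathcal U$ consists of the vectors with zero sum on each cluster.

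**Lemma II.3.** *Let $\mathcal G$ be 2-connected and $n\ge4$. Then:*

1. *$0\preceq L_0\preceq(\lambda/3)I$ on $\mathcal W$;*
2. *$u$ vanishes at both ends of every edge joining different clusters;*
3. *$L_0$ has a unit eigenvector $\nu\in\mathcal W$ whose eigenvalue satisfies $0<\ell<\lambda/3$.*

*Proof.* Let $T(x)=\sum_ew_eu_ex_e^3$. For $\xi\in\mathcal W$ and real $t$,
$$
q(u+t\xi)=\lambda+6t^2\xi^TL_0\xi+4t^3T(\xi)+t^4q(\xi)\le\lambda\big(1+t^2\|\xi\|^2\big)^2. \tag{3}
$$
This gives part 1.

Since $u\in\mathcal U$, reversing the sign of $u$ on one cluster gives another unit vector of $\mathcal H$. An edge $\{i,j\}$ leaving that cluster has $u_i=u_j$, and its contribution to $q$ changes from $0$ to $16w_eu_i^4$. No other contribution changes, so maximality gives part 2.

Suppose that part 3 fails. Then $L_0=(\lambda/3)I$ on $\mathcal U\cap\mathcal W$, and (3) forces $T=0$ on this subspace. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal U$, which subtracts the mean on each cluster. Writing $\Pi x=(u^Tx)u+\xi$ gives
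$$
T(x)=T(\Pi x)=\lambda\,(u^Tx)\,\|\Pi x\|^2 .
$$
Let $S$ be a cluster on which $u$ is not identically zero. For distinct $i,j,l\in S$, the coefficient of $x_ix_jx_l$ is zero on the left and $-2\lambda(u_i+u_j+u_l)/|S|$ on the right. If $|S|\ge4$, this forces $u=0$ on $S$, a contradiction.

It remains to check that $|S|\ge4$. This is clear if $S$ contains all nodes. Otherwise $S$ has at least two nodes with $u_i\neq0$, and by part 2 neither has a neighbour outside $S$. By 2-connectivity, at least two further nodes of $S$ have such a neighbour. ∎

## III. A Non-Existence Theorem for Invariant Hypersurfaces

**Theorem III.1.** *Let $k\ge2$ and $n\ge k+2$. Let $\mathcal G$ be 2-connected with arbitrary positive gains, and let $p$ be generic. Then the link dynamics (1) have no Darboux polynomial.*

These assumptions hold throughout this section. We first normalize the cofactor. We then treat separately the hypersurfaces that contain the collocated formation and those that avoid it.

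### A. Normalization of the Cofactor

**Lemma III.1.** *If $X_p$ has a Darboux polynomial, then it has one with coefficients in $\mathbb K$ and cofactor*
$$
K(z)=K_0+\sum_{a=1}^k(x^a)^T\kappa\,x^a, \tag{4}
$$
*where $\kappa$ is a real symmetric operator on $\mathcal H$. If $K_0=0$, then for every $p'\in\mathbb R^{kn}$, generic or not, there is a nonzero real polynomial $F'$, even in each $x^a$, such that $X_{p'}F'=KF'$ with the same $K$.*

*Proof.* Fix the degree of $F$ and normalize one coefficient of a nonconstant monomial to one. Then (2) is a polynomial system over $\mathbb K$ in the coefficients of $F$ and $K$. By the Nullstellensatz it has a solution in a finite Galois extension of $\mathbb K$. Products of Darboux polynomials are Darboux polynomials, so the product of the conjugates of this solution is a Darboux polynomial over $\mathbb K$.

The signed permutations of $x^1,\dots,x^k$ are symmetries of (1). Taking the product over this group makes $F$, and hence $K$, invariant. This gives (4).

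Now regard the coordinates of $p$ as indeterminates. The cubic part $Y$ of $X_p$ does not depend on $p$. The top homogeneous part $F_{\rm top}$ of $F$ and the quadratic part $K_2$ of $K$ satisfy $YF_{\rm top}=K_2F_{\rm top}$. Scale $F_{\rm top}$ to be primitive over $\mathbb Q(w)[p]$. By Gauss's lemma $K_2$ is polynomial in $p$, and comparing degrees in $p$ shows that it is independent of $p$.

Suppose that $K_0=0$. After clearing denominators, (2) becomes a polynomial identity $X_pF(\cdot\,;p)=KF(\cdot\,;p)$ in $p$, with $K$ fixed. Take a sequence of generic targets converging to $p'$, and scale the corresponding polynomials to have unit coefficient norm. Any limit point is a suitable $F'$. ∎

### B. Hypersurfaces Through the Collocated Formation

Setting all but one of the $x^a$ to zero in (1) gives the collinear dynamics $\dot x=L[p]x-L[x]x$. Let $(\mu,v)$ be an eigenpair of $L[p]$. By Lemma II.2, $j\mu I-L[p]$ is invertible for every integer $j\ge2$. Hence there is a unique power series $\gamma(s)=sv+O(s^2)$ with
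$$
\mu s\,\gamma'(s)=L[p]\gamma-L[\gamma]\gamma . \tag{5}
$$
It parametrizes an invariant curve leaving the origin in direction $v$. We show that this curve is transcendental, and then that an invariant hypersurface through the origin would make it algebraic.

**Lemma III.2.** *The series $\gamma$ does not lie on an algebraic curve.*

*Proof.* Suppose that it does. Scale $v$ to have entries in $\mathbb K(\mu)$, so that $\gamma$ has coefficients in this field. Any two coordinates of $\gamma$ are algebraically dependent over $\mathbb C$. Such a dependence is a linear relation among finitely many power series with coefficients in $\mathbb K(\mu)$, so one also exists over $\mathbb K(\mu)$.

We transfer these relations to a target near $(u,0,\dots,0)$. Choose a generic $p'\in\mathbb R^{kn}$ whose vector $y\in\mathbb R^n$ of first coordinates satisfies $\nu^Ty\ne0$. Put $p(\epsilon)=(u,0,\dots,0)+\epsilon p'$, with $\epsilon$ an indeterminate. The coordinates of $p(\epsilon)$ are algebraically independent over $\mathbb Q(w)$, as one sees from the highest power of $\epsilon$ in a relation. Thus $p\mapsto p(\epsilon)$ embeds $\mathbb K$ in the field $\mathbb R((\epsilon))$ of Laurent series. We have
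$$
L[p(\epsilon)]=L_0+2\epsilon L[u,y]+O(\epsilon^2).
$$
By Lemma II.3, $\lambda$ is a simple eigenvalue of $L_0$. It therefore continues to an eigenpair $\mu(\epsilon)=\lambda+O(\epsilon)$, $v(\epsilon)=u+O(\epsilon)$ with $u^Tv(\epsilon)=1$. Since $\chi$ is irreducible, the embedding extends by $\mu\mapsto\mu(\epsilon)$. After rescaling $s$, it sends $\gamma$ to the solution $\gamma(s,\epsilon)$ of (5) for this eigenpair. The coordinates of $\gamma(s,\epsilon)$ thus generate a field of transcendence degree at most one over $\mathbb R((\epsilon))$.

The operators $j\lambda I-L_0$ are invertible for $j\ge2$. Hence $\gamma(s,\epsilon)$ contains no negative powers of $\epsilon$, and the recursion (5) shows that $\gamma(s,0)$ is a scalar series times $u$. Take $\sigma=u^T\gamma=s+O(s^2)$ as a new parameter and write
$$
\gamma=\sigma u+\epsilon\,\xi(\sigma,\epsilon),
$$
where $\xi$ has coefficients in $\mathcal W$. There is a nonzero polynomial relation between $\sigma$ and $\nu^T\xi$ over $\mathbb R((\epsilon))$. Divide it by the lowest power of $\epsilon$ in its coefficients and set $\epsilon=0$. This shows that $\eta(\sigma)=\nu^T\xi(\sigma,0)$ is algebraic over $\mathbb R(\sigma)$.

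The $u$-component of (5) is $\mu s\,d\sigma/ds=\lambda\sigma(1-\sigma^2)+O(\epsilon)$. Since $\nu^TL[u,y]u=\ell\,\nu^Ty$, the $\nu$-component at order $\epsilon$ gives
$$
\sigma(1-\sigma^2)\,\eta'=\rho\,(1-3\sigma^2)\,\eta+2\rho\,(\nu^Ty)\,\sigma,\qquad\rho=\frac{\ell}{\lambda}\in\Big(0,\frac13\Big). \tag{6}
$$
This equation is affine in $\eta$ with rational coefficients, and the field trace commutes with differentiation. Averaging the conjugates of $\eta$ therefore gives a rational solution.

A rational solution can have poles only at $0$ and $\pm1$. At each of these points, a pole of order $j\ge1$ would require $j=-\rho$. So the solution is a polynomial, and it is nonzero because $\nu^Ty\ne0$. If its degree is $j$, the coefficient of $\sigma^{j+2}$ in (6) gives $j=3\rho$. This is impossible because $0<3\rho<1$. ∎

The next lemma is where the bound $n\ge k+2$ is used in full.

**Lemma III.3.** *In Lemma III.1, necessarily $K_0=0$.*

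*Proof.* Suppose that $K_0\ne0$, and let $\Lambda$ be the linear part of $X_p$ at the origin. By Lemma II.2 its eigenvalues are positive, and none is a sum of two or more of them. Poincaré's linearization theorem [16, Ch. 5] then gives a local biholomorphism $h$, tangent to the identity, with $X_p(h(\zeta))=Dh(\zeta)\Lambda\zeta$.

The Taylor coefficients of $h$ are the unique solutions of linear systems over $\mathbb K$, so they lie in $\mathbb K$. By uniqueness, $h$ commutes with the signed permutations of $x^1,\dots,x^k$. In particular it preserves each complex subspace $\mathcal H_a=\{z:x^b=0\text{ for }b\ne a\}$.

Solve $\Lambda\varphi=K\circ h-K_0$ term by term in eigencoordinates. The divisors are at least $\min_i\lambda_i$, so $\varphi$ converges. The function $f=e^{-\varphi}\,(F\circ h)$ then satisfies $\Lambda f=K_0f$.

Let $v_1,\dots,v_N$ be eigenvectors of $L[p]$, and write $\zeta^a=\sum_i\zeta_i^av_i$. Since the $\lambda_i$ are independent over $\mathbb Q$, there are integers $m_1,\dots,m_N$ such that every monomial of $f$ has degree $m_i$ in $(\zeta_i^1,\dots,\zeta_i^k)$. Thus $f$ is a homogeneous polynomial of degree $m=\sum_im_i$, and $m\ge1$ because $K_0\neq0$.

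We compare two orders of vanishing.

- Fix a monomial of $f$. For some $a$, its degree in $\zeta^a$ is at least $m/k$. Hence $f$ vanishes to order at most $m-m/k$ at a general point of $\mathcal H_a$.
- Since $N>k$, some $i$ has $m_i\le m/N<m/k$. Along the line $\mathbb Cv_i\subset\mathcal H_a$, the order of $f$ is at least $m-m_i>m-m/k$.

Let $Z$ and $Z'$ be the sets of points of $\mathcal H_a$ at which $F$ and $f$, respectively, have order greater than $m-m/k$ as functions of all $kN$ variables. The set $Z$ is algebraic and defined over $\mathbb K$, and $Z=h(Z')$ near the origin. The set $Z'$ is algebraic and invariant under independent scalings of the $N$ eigencoordinates. It is therefore a union of subspaces $E_I=\operatorname{span}\{v_i:i\in I\}$. By the comparison above, it contains a line and is not all of $\mathcal H_a$.

The inclusion $E_I\subset Z'$ holds exactly when the equations of $Z$, composed with $h$, vanish on $E_I$. These are power series over $\mathbb K$, so the condition is preserved by the Galois group $S_N$. Consequently $Z'$ is the union of all $E_I$ with $|I|=j$, for some $1\le j<N$.

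The singular locus of this union is the union of all $E_I$ with $|I|=j-1$. The singular locus of a complex algebraic set is algebraic and is respected by local biholomorphisms. Starting from $Z$ and taking singular loci $j-1$ times thus gives an algebraic set whose germ at the origin is $h(\bigcup_i\mathbb Cv_i)$. So $h(sv_1)$ lies on an algebraic curve. But $h(sv_1)$ solves (5), contradicting Lemma III.2. ∎

### C. Hypersurfaces Avoiding the Collocated Formation

When $K_0=0$ the cofactor is the same for all targets. We choose targets for which the line through $u$ is invariant. We then compute $\kappa$ twice, from collinear and from perpendicular perturbations of that line.

**Lemma III.4.** *In Lemma III.1, $K_0=0$ implies $\kappa=0$.*

*Proof.* For $x\in\mathcal H$, the target $p'=(x,0,\dots,0)$ is an equilibrium of $X_{p'}$ with negative semidefinite Jacobian. Lemmas III.1 and II.1 give $x^T\kappa x\le0$. Thus $\kappa\preceq0$.

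*Step 1: an invariant line.* Let $y\in\ker L_0$ take different values on different clusters; if there is only one cluster, $y=0$. For $\epsilon>0$ consider the target $p'=(u,\epsilon y,0,\dots,0)$, and put
$$
\Omega=\epsilon^2L[y],\qquad L_1=L[p']=L_0+\Omega .
$$
Then $L_1\succ0$. Also $\Omega u=0$, since $u_ey_e=0$ on every edge. Let $F'$ be given by Lemma III.1. By Lemma II.1 we may normalize $F'(0)=1$.

Write $x^1=su+\xi$ with $\xi\in\mathcal W$, write $x^2=\eta$, set the other $x^a$ to zero, and put $\tau=s^2$. Let $O_j$ denote terms of order at least $j$ in $(\xi,\eta)$. The dynamics are
$$
\begin{aligned}
\dot s&=\lambda s(1-\tau)-s\big(3\xi^TL_0\xi+\eta^TL_0\eta\big)+O_3,\\
\dot\xi&=(L_1-3\tau L_0)\,\xi+O_2,\\
\dot\eta&=(L_1-\tau L_0)\,\eta+O_2 .
\end{aligned}
$$
On the line $\xi=\eta=0$, equation (2) integrates to $F'=(1-\tau)^M$, where $M=-u^T\kappa u/(2\lambda)$. The number $M$ is a nonnegative integer and does not depend on $\epsilon$. Since $F'$ is a polynomial that is even in $x^1$ and in $x^2$,
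$$
\log F'=M\log(1-\tau)+s\,b(\tau)^T\xi+\xi^Tg_3(\tau)\,\xi+\eta^Tg_1(\tau)\,\eta+O_3 .
$$
Here the vector $b\in\mathcal W$ and the symmetric operators $g_1,g_3$ are rational in $\tau$, with no finite pole other than $\tau=1$. We now compare terms in $X_{p'}\log F'=K$.

*Step 2: first order.* The terms linear in $\xi$ give
$$
2\lambda\tau(1-\tau)\,b'+\big(\lambda(1-\tau)I+L_1-3\tau L_0\big)\,b=2(\kappa u)_{\mathcal W},
$$
where the subscript denotes the component in $\mathcal W$. At a pole of order $j\ge1$, the leading coefficient of $b$ would lie in the kernel of $2\lambda jI+\Omega-2L_0$. By Lemma II.3 this operator is positive definite on $\mathcal W$, so $b$ is a polynomial. If $b\neq0$ has degree $j$, its leading coefficient lies in the kernel of $(2j+1)\lambda I+3L_0\succ0$. Hence $b=0$, and $\kappa u$ is a multiple of $u$.

*Step 3: second order.* Write $\{A,B\}=AB+BA$. Restrict all quadratic forms to $\mathcal W$, which is invariant under $L_0$ and $L_1$. For $\theta\in\{1,3\}$, the function $g=g_\theta$ satisfies
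$$
2\lambda\tau(1-\tau)\,g'+\{L_1-\theta\tau L_0,\,g\}+\frac{2\theta M\tau}{1-\tau}\,L_0=\kappa . \tag{7}
$$
For $j\ge1$ consider the linear map
$$
\mathcal T_j(A)=2\lambda jA+\{\Omega-(\theta-1)L_0,\,A\}.
$$
By Lemma II.3 its eigenvalues are at least $2\lambda-4\lambda/3>0$. At a pole of $g$ of order $j\ge2$, the leading coefficient would lie in $\ker\mathcal T_j$. Therefore
$$
g=\frac{A}{1-\tau}+P(\tau),\qquad\mathcal T_1(A)=-2\theta ML_0,
$$
with $P$ polynomial.

If $P\ne0$ has degree $j$ and leading coefficient $P_j$, the terms of order $\tau^{j+1}$ at infinity in (7) give $2\lambda jP_j+\theta\{L_0,P_j\}=0$. In an eigenbasis of $L_0\succeq0$, this shows that $P$ is constant and $L_0P=PL_0=0$. Setting $\tau=0$ in (7) yields
$$
\kappa=\{L_1,\,A+P\}\quad\text{on }\mathcal W. \tag{8}
$$
Since $\ell>0$, we have $P\nu=0$, and so $\nu^T\kappa\nu=2\nu^TL_1A\nu$. As $\epsilon\to0$, the operator $A$ tends to $-\theta ML_0\big(\lambda I-(\theta-1)L_0\big)^{-1}$. Taking $\theta=1$ and $\theta=3$ gives
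$$
\nu^T\kappa\nu=-\frac{2M\ell^2}{\lambda}=-\frac{6M\ell^2}{\lambda-2\ell}.
$$
Since $0<\ell<\lambda/3$, this forces $M=0$.

It follows that $A=0$ and $\kappa u=0$. Extend $P$ by $Pu=0$. Then (8) becomes $\kappa=\{L_1,P\}$ on $\mathcal H$, that is,
$$
P=\int_0^\infty e^{-tL_1}\kappa\,e^{-tL_1}\,dt .
$$
From $L_0PL_0=0$ and $\kappa\preceq0$ we get $L_0e^{-tL_1}\kappa=0$ for all $t\ge0$. Hence $L_0L_1^j\kappa=0$ for all $j\ge0$, and by induction $L_1^j\kappa=\Omega^j\kappa$. Therefore
$$
L_0\,L[y]^j\kappa=0\qquad\text{for all }j\ge0. \tag{9}
$$
Adding a constant to $y$ does not change $L[y]$. By continuity, (9) thus holds for every $y\in\mathbb R^n$ that is constant on clusters.

*Step 4: the kernel of $L_0$.* Suppose that $\zeta\ne0$ lies in the range of $\kappa$. By (9), all vectors $L[y]^j\zeta$ are constant on clusters. Let $S$ be a cluster containing a node $i$ with $u_i\ne0$. By Lemma II.3 all neighbours of $i$ lie in $S$, so $(L[y]v)_i=0$ for every $v$. Thus $L[y]^j\zeta$ vanishes on $S$ for all $j\ge1$.

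If both $v$ and $L[y]v$ are constant on clusters, then averaging over a cluster $C$ gives
$$
(L[y]v)_C=\frac1{|C|}\sum_{C'\neq C}w_{CC'}\,(y_C-y_{C'})^2\,(v_C-v_{C'}),
$$
where $w_{CC'}$ is the total gain between $C$ and $C'$.

The vector $\zeta\in\mathcal H$ is not constant. In the graph of clusters, let $S'$ be a cluster nearest to $S$ with $\zeta_{S'}\ne\zeta_S$, and let $r\ge1$ be its distance from $S$. Iterating the last formula gives
$$
0=(L[y]^r\zeta)_S=(-1)^r\sum\,(\zeta_{C_r}-\zeta_S)\prod_{j=0}^{r-1}\frac{w_{C_jC_{j+1}}}{|C_j|}\,(y_{C_j}-y_{C_{j+1}})^2 .
$$
The sum runs over the paths $S=C_0,\dots,C_r$ that end at distance $r$ from $S$. The cluster $S'$ occurs only as an endpoint. If the other values of $y$ are distinct, the coefficient of $y_{S'}^2$ is therefore a nonzero multiple of $\zeta_{S'}-\zeta_S$. This contradiction proves that $\kappa=0$. ∎

*Proof of Theorem III.1.* If a Darboux polynomial exists, Lemmas III.1, III.3 and III.4 provide one, $F$, with $X_pF=0$. Then $F-F(0)$ is nonzero, has cofactor zero, and vanishes at the origin. This contradicts Lemma II.1. ∎

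## IV. Global Analysis of the Region of Attraction

### A. Generic Target Formations

Let $\mathcal E=\{z\in\mathcal H^k:V(z)=0\}$ be the set of formations with the prescribed distances. Let $\mathcal O\subset\mathcal E$ be the set of rotations of the centred target. Denote by $\mathcal A$ and $\mathcal A_{\mathcal O}$ the sets of initial conditions whose solutions converge to $\mathcal E$ and to $\mathcal O$, respectively. The *separatrix* $\Sigma$ is the boundary of the closure of $\mathcal A_{\mathcal O}$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. The coefficients may be arbitrary real numbers, so they may depend on the target in any way.

**Theorem IV.1.** *Let $k\ge2$ and $n\ge k+2$. Let the gains be positive, and let $p$ be generic with $(\mathcal G,p)$ infinitesimally rigid. Then:*

1. *$\Sigma$ is nonempty and disjoint from $\mathcal A$, and no nonzero polynomial vanishes on a nonempty relatively open subset of $\Sigma$;*
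2. *neither $\mathcal A$ nor $\mathcal A_{\mathcal O}$ is semialgebraic;*
3. *the formations whose $kN$ coordinates are algebraically independent over $\mathbb K$ form a dense subset of $\Sigma$.*

*Proof.* Infinitesimal rigidity implies that $\mathcal G$ is 2-connected and that the Hessian of $V$ is positive definite normal to $\mathcal O$. So $\mathcal O$ is isolated in $\mathcal E$ and asymptotically stable, and $\mathcal A_{\mathcal O}$ is open. The set $\mathcal E\setminus\mathcal O$ is compact, and it is nonempty because it contains the mirror image of the target.

The function $V$ is proper and nonincreasing along solutions. For small $\delta>0$, the set $\{V<\delta\}$ therefore splits into two open, forward invariant neighbourhoods of $\mathcal O$ and $\mathcal E\setminus\mathcal O$ with disjoint closures. A solution starting in $\mathcal A\setminus\mathcal A_{\mathcal O}$ enters the second neighbourhood, and so do all nearby solutions. Hence $\mathcal A\setminus\mathcal A_{\mathcal O}$ does not meet the closure of $\mathcal A_{\mathcal O}$. It follows that $\Sigma$ is nonempty, is disjoint from $\mathcal A$, and lies in the boundaries of both $\mathcal A$ and $\mathcal A_{\mathcal O}$.

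Let $\mathcal B$ be an open ball centred at a point of $\Sigma$, and let $\mathcal I$ be the ideal of real polynomials vanishing on $\Sigma\cap\mathcal B$. Suppose that $\mathcal I\ne0$. The local flow preserves $\mathcal A_{\mathcal O}$ and hence $\Sigma$, so $X_p\mathcal I\subset\mathcal I$.

The ball $\mathcal B$ meets both the interior and the complement of the closure of $\mathcal A_{\mathcal O}$, so $\mathcal B\setminus\Sigma$ is disconnected. A subset of an algebraic set of codimension at least two cannot disconnect a ball. Therefore the elements of $\mathcal I$ have a common irreducible factor $F$. Choose $F^rR\in\mathcal I$ with $F\nmid R$ and $r\ge1$ minimal. Then $F^r$ divides
$$
X_p(F^rR)=rF^{r-1}R\,X_pF+F^rX_pR,
$$
so $F$ divides $X_pF$. This contradicts Theorem III.1 and proves part 1.

The boundary of a semialgebraic set lies in the zero set of the product of the nonzero polynomials defining it, so part 2 follows. Finally, $\mathbb K$ is countable, and by part 1 the zero set of each nonzero polynomial over $\mathbb K$ is nowhere dense in the closed set $\Sigma$. Baire's theorem gives part 3. ∎

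In particular, no sublevel set of a polynomial or rational Lyapunov function equals the region of attraction, whatever its degree. The same holds for connected components of such sets, since these are semialgebraic [17]. By part 3, even a generic initial formation can fail to reach the target, whereas for the triangle non-collinearity already guarantees success.

### B. Parallelogram Target Formations

Special targets can behave just like the triangle. For four robots in the plane define the signed area
$$
\Delta(z)=\tfrac12\det(z_1-z_3,\ z_2-z_4).
$$

**Theorem IV.2.** *Let $k=2$, let $\mathcal G$ be the complete graph on four nodes with unit gains, and let $p_1,p_2,p_3,p_4$ be the consecutive vertices of a nondegenerate parallelogram. Then $\Delta$ is a Darboux polynomial, and*
$$
\mathcal A=\{z:\Delta(z)\ne0\},\qquad\mathcal A_{\mathcal O}=\{z:\Delta(z)\Delta(p)>0\}.
$$
*Every solution starting in $\mathcal A$ converges exponentially.*

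*Proof.* Write
$$
z_1=c+a,\qquad z_3=c-a,\qquad z_2=-c+b,\qquad z_4=-c-b,
$$
and let $B$ be the $2\times2$ matrix with columns $a,b$. Then $\Delta=2\det B$. The centred target has $c=0$ and an invertible matrix $B_*$. Put
$$
\begin{bmatrix}\delta_a&\delta\\ \delta&\delta_b\end{bmatrix}=B^TB-B_*^TB_*,\qquad\sigma=4\|c\|^2+\delta_a+\delta_b .
$$
The six errors in the squared distances are $\sigma-2\delta\pm4c^T(a-b)$, $\sigma+2\delta\pm4c^T(a+b)$, $4\delta_a$ and $4\delta_b$. Hence
$$
V=\sigma^2+4\big(\delta_a^2+\delta_b^2+\delta^2\big)+16\|B^Tc\|^2 .
$$
So $\mathcal E$ consists of $\mathcal O$ and its mirror image, on which $\Delta$ equals $\Delta(p)$ and $-\Delta(p)$, respectively. Since $\|z\|^2=4\|c\|^2+2\|a\|^2+2\|b\|^2$, the gradient flow is
$$
\dot c=-4\sigma c-8BB^Tc,\qquad\dot B=-BQ-16\,cc^TB,\qquad Q=\begin{bmatrix}2\sigma+8\delta_a&4\delta\\4\delta&2\sigma+8\delta_b\end{bmatrix}.
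$$
It follows that
$$
\dot\Delta=K\Delta,\qquad K=-\operatorname{tr}Q-16\|c\|^2=16\|c\|^2-12\sigma . \tag{10}
$$
We claim that $K>0$ at every equilibrium with $V>0$.

*Case 1: $c\ne0$.* The equation $c^T\dot c=0$ gives $\sigma\|c\|^2=-2\|B^Tc\|^2\le0$. Hence $K>0$.

*Case 2: $c=0$.* If $B=0$, then $\sigma<0$ and $K>0$. Otherwise $BQ=0$ shows that $Q$ is singular. Moreover,
$$
-\operatorname{tr}(QB_*^TB_*)=\operatorname{tr}\big(Q(B^TB-B_*^TB_*)\big)=2V>0,
$$
so $Q$ has a negative eigenvalue. Its other eigenvalue is zero, and thus $K=-\operatorname{tr}Q>0$.

We finish with the area argument used for triangles [4]. Every solution is bounded, and its limit set is a compact connected set of equilibria on which $V$ is constant. If this constant is positive, then $K$ is eventually bounded below by a positive number along the solution. By (10), $|\Delta|$ then grows without bound unless it is initially zero.

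So every solution with $\Delta(z(0))\ne0$ converges to $\mathcal E$, and the sign of $\Delta$ selects the component. The convergence is exponential because the target is infinitesimally rigid. If $\Delta(z(0))=0$, then $\Delta$ stays zero and the solution cannot approach $\mathcal E$. ∎

We close with three remarks on the scope of these results.

(i) The bound $n\ge k+2$ in Theorem III.1 is sharp, because the signed volume is a Darboux polynomial for $n=k+1$.

(ii) By Theorem IV.2, genericity cannot be weakened to infinitesimal rigidity in Theorems III.1 and IV.1. The exception is fragile, since almost every perturbation of a parallelogram has a region of attraction that is not semialgebraic. We do not classify the exceptional targets.

(iii) Directed graphs and other potentials are not covered. The results are also compatible with almost global convergence and with the manifold instability theorem of [1], which allows non-polynomial defining functions and sets of higher codimension.

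## V. Conclusion

The exact region of attraction of the triangular formation is the complement of an invariant algebraic hypersurface. For the undirected quartic gradient law with four or more robots in the plane and a generic infinitesimally rigid target, no such hypersurface exists, and no open piece of the separatrix satisfies a polynomial equation. The same holds for at least $k+2$ robots in $\mathbb R^k$. For these formations an exact semialgebraic description is therefore possible only at non-generic targets, and parallelograms show that it does occur there.
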